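\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ft}{\widetilde{F}}
\newcommand{\tc}{\tau_{\mathrm{c}}}
\newcommand{\tm}{\tau_{\mathrm{mix}}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\nm}[1]{\|#1\|_{L^2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Replay}{\textsc{Replay}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\bf\LARGE Replay across scales: The optimal buffer size for monotone variational inequalities with Markovian data}

\vspace*{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine, up to universal constants, how many consecutive samples of a Markov chain are needed to solve a variational inequality (VI) with monotone sample operators, in arbitrary dimension and without smoothness. Existing guarantees for accuracy $\epsilon$ require order $\tm/\epsilon^2$ samples, where $\tm$ is the mixing time. We show that order $\tc/\epsilon^2+\tm\log\log(1/\epsilon)$ samples suffice, where the correlation time $\tc$ can be far smaller than $\tm$. Our algorithm makes $O(1/\epsilon^2)$ single-sample resolvent evaluations, as many as independent data would require. It returns to the same parts of a memory buffer at progressively coarser scales, and it applies to general monotone inclusions, including nonsmooth convex--concave games. A lower bound for bilinear games matches our guarantees throughout the range of the two time scales.
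\end{abstract}

\section{Introduction}

Convex programs, zero-sum games and the fixed-point equations of reinforcement learning can all be written as variational inequalities (VIs). For a closed convex set $X\subseteq\RR^d$, the task is to find $x^*\in X$ with
\begin{align}\label{eq:VI}
\ip{F(x^*)}{x-x^*}\ge 0\quad\text{for all }x\in X,\qquad\text{where } F(x)=\EE_{\xi\sim\pi}[\Ft(x,\xi)].
\end{align}
We study the case in which each sample operator $\Ft(\cdot,\xi)$ is monotone. It may be discontinuous or set-valued. The law $\pi$ is unknown, and the data are a buffer $\xi_1,\dots,\xi_B$ of consecutive states of a stationary Markov chain with invariant law $\pi$.

Two time scales describe the dependence in the buffer. The \emph{correlation time} $\tc$ is the factor by which dependence can inflate the variance of a sample mean. The \emph{mixing time} $\tm$ is the lag after which the chain is close to independent of its past. One always has $\tc\lesssim\tm$ \cite{paulin}, and the ratio can be large. A random walk on a bounded-degree expander has $\tc=O(1)$, while $\tm$ is proportional to the number of bits that describe a state. Estimating a mean to accuracy $\epsilon$ takes order $\tc/\epsilon^2$ samples. We ask how many more it takes to solve a VI.

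\subsection{Stochastic VIs with dependent data}

Known dimension-free guarantees multiply the i.i.d.\ sample complexity by the mixing time. Duchi et al.~\cite{duchi} obtained the complexity $\widetilde O(\tm/\epsilon^2)$ for convex minimization, and Dorfman and Levy~\cite{dorfman} attained it without knowing $\tm$. Beznosikov et al.~\cite{beznosikov} and Solodkin et al.~\cite{solodkin} proved bounds of the same form for Lipschitz monotone VIs, requiring monotonicity only of the mean operator. Strongly monotone problems are treated in~\cite{kotsalis,nagaraj}. The lower bounds in \cite{duchi,nagaraj,beznosikov} show that a factor $\tm$ is needed in the worst case over all chains with that mixing time. They do not tell us which of the two time scales is responsible.

For linear fixed-point equations, the mixing time can be moved out of the leading term \cite{mou,li}. It then multiplies terms that depend on the conditioning of the problem, so those results do not extend to merely monotone or nonsmooth operators.

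\subsection{Memory buffers and experience replay}

Our starting point is the multiscale experience replay (MER) method of Nakul, Li and Pananjady~\cite{mer}. For strongly monotone VIs, it reaches the accuracy of $T$ independent samples in about $T$ iterations once the buffer spans $T$ mixing times. Its authors ask for lower bounds in the buffer model and for replay methods that attain them. We answer a minimax version of that question: we find the shortest buffer that supports the accuracy of $T$ independent samples.

A natural way to use a short buffer is to cut it into a few well-separated blocks and take one proximal step on each, with increasing weights. This is the device behind recursive regularization \cite{allenzhu,foster,bassily,chenluo} and localization \cite{fkt,davis,asi}. In minimization, a step with weight $\lambda$ from a center with error $r$ costs $\lambda r^2/2$ in objective value \cite[Theorem~3.1]{davis}, which leaves room for very rapidly growing weights. A general VI has no objective value, and the corresponding cost is $\lambda r$. Proposition~\ref{prop:plain} shows that the loss is real: on bilinear games this scheme needs an almost logarithmic number of blocks.

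\subsection{Contributions and organization}

\begin{enumerate}
\item We give a replay algorithm that attains error $O(1/\sqrt T)$ in $O(T)$ iterations whenever $B\gtrsim\tc T+\tm\log\log T$ (Theorem~\ref{thm:upper}). It handles arbitrary maximal monotone sample operators and needs a variance bound only at the solution.
\item We prove a matching lower bound (Theorem~\ref{thm:lower}). The optimal buffer size for accuracy $\epsilon$ is therefore of order
\[
\min_{k\ge1}\Big\{(k-1)\,\tm+\tc\,\epsilon^{-2/(1-2^{-k})}\Big\}.
\]
\item We adapt to both time scales at the cost of a factor $\sqrt{\log\log B}$ in the error, and we derive consequences for the two applications considered in~\cite{mer}.
\end{enumerate}

Several ingredients are borrowed. Yosida regularization is classical \cite{bc}, and the model of random maximal monotone operators appears in~\cite{bianchi}. Our control variates follow SVRG and SARAH \cite{svrg,sarah}. Doubly exponential schedules are familiar from learning with few policy switches \cite{cds}. Hiding directions from the observed sample goes back to~\cite{ssss}. The main new step is the reuse of data across scales, analyzed in Proposition~\ref{prop:shadow}.

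Section~\ref{sec:examples} gives examples and Section~\ref{sec:alg} describes the algorithm. Sections~\ref{sec:results} and~\ref{sec:conseq} state the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:disc} discusses their limitations.

\section{Illustrative examples}\label{sec:examples}

\subsection{Nonsmooth convex--concave games}
Let $\varphi(w,z,\xi)$ be Lipschitz in $x=(w,z)$, convex in $w$ and concave in $z$. The game $\min_w\max_z\EE_\pi\varphi(w,z,\xi)$ on a product of compact convex sets is a VI with the monotone sample operator $\Ft=\partial_w\varphi\times\partial_z(-\varphi)$. Lagrangians of convex programs with expectation constraints have this form. We call a VI \emph{bilinear} if each $\Ft(\cdot,\xi)$ is affine with skew-symmetric linear part.

\subsection{Generalized linear models}
Let $\xi=(a,y)$ with $y=f(a^\top x^*)+v$, where $f$ is nondecreasing and $v$ is independent centered noise. The operator $\Ft(x,\xi)=(f(a^\top x)-y)a$ is monotone for each $\xi$, and $F(x^*)=0$.

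\subsection{Policy evaluation}
Let $\xi$ be a transition with reward $R$ and feature vectors $\psi,\psi'$ at its two ends, and let $\gamma\in(0,1)$ be the discount factor. The temporal difference operator of a single transition need not be monotone. We therefore use
\begin{align}\label{eq:TD}
\Ft(x,\xi)=\big(\ip{\psi-\gamma\psi'}{x}-R\big)\psi+\tfrac\gamma2\big(\psi'\psi'^\top-\psi\psi^\top\big)x .
\end{align}
The second term has mean zero by stationarity, so $F$ is unchanged. The linear part of~\eqref{eq:TD} has quadratic form $(1-\gamma)\ip{\psi}{x}^2+\frac\gamma2\ip{\psi-\psi'}{x}^2\ge0$, so this operator is monotone.

\section{Replay across scales}\label{sec:alg}

We work with the inclusion $0\in\EE_\pi M(x,\xi)$, where each $M(\cdot,\xi)$ is maximal monotone. Problem~\eqref{eq:VI} is the case $M=\Ft+N_X$, with $N_X$ the normal cone. In this section, units are chosen so that the distance from the initial point $x_0$ to a solution and the noise level at that solution are at most one.

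For $\eta>0$, define the Yosida regularization of a sample and its mean by
\[
h(x,\xi)=\frac{x-(I+\eta M(\cdot,\xi))^{-1}(x)}{\eta},\qquad H(x)=\EE_\pi h(x,\xi).
\]
We compare two points through the pseudometric
\[
\rho(x,x')=\big(\EE_\pi\|h(x,\xi)-h(x',\xi)\|^2\big)^{1/2}.
\]
It is convenient to add a formal point $\varnothing$ with $h(\varnothing,\xi)=0$. Standard properties of the regularization \cite[Chapter~23]{bc} are
\begin{align}\label{eq:yosida}
h(x,\xi)\in M(x-\eta h(x,\xi),\xi),\qquad
\ip{h(x,\xi)-h(x',\xi)}{x-x'}\ge\eta\|h(x,\xi)-h(x',\xi)\|^2 .
\end{align}
In particular, $h(\cdot,\xi)$ is $1/\eta$-Lipschitz.

The algorithm rests on three observations, which we first describe informally.
\begin{itemize}
\item Suppose two points lie at distance $r$ and both have $\|H\|\lesssim\eta$. By~\eqref{eq:yosida}, their $\rho$-distance is $O(\sqrt r)$, even when $r\gg\eta$. An \emph{anchor} that is $\rho$-close to the first point is thus a good control variate for locating the second. This makes superlinear convergence possible.
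\item The current iterate may be a poor anchor, because $h$ varies on the scale $\eta$. We construct a good one by descending through all finer scales. With new data for every descent, this would take order $(\log\log T)^2$ blocks.
\item A block read at a fine scale has only a small effect on the anchor. At a sufficiently coarser scale it is still almost independent of the iterate, and so it can be read again.
\end{itemize}

\paragraph{Parameters.} The inputs are integers $T\ge4$ and $K\ge2$. With $\alpha=9/8$ and $\bar u=2^{-1280}$, set
\begin{align}\label{eq:params}
u=\min\{\bar u,\,T^{-\alpha^{1-K}}\},\quad \eta=\frac{26}{u\sqrt T},\quad u_\ell=u^{\alpha^{\ell-1}},\quad
\lambda_\ell=\eta u_\ell^{-7/8},\quad\Lambda_\ell=\eta u_\ell^{-5/4}\qquad(\ell\ge1).
\end{align}

\paragraph{Blocks.} Mark off disjoint intervals $\mathcal S_0,\dots,\mathcal S_{K-1}$, $\mathcal A_1,\dots,\mathcal A_{K-1}$ and $\mathcal R_{10},\dots,\mathcal R_{10(K-1)}$ of the buffer. A block with subscript $i$ has \emph{index} $i$ and length $\lceil4^{-i}B/8\rceil$. Each block starts $g=\lfloor B/(24K)\rfloor$ steps after the last entry of the preceding one. There are at most $12K$ blocks, so for $g\ge1$ they fit within $B/2+12Kg\le B$ positions.

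\paragraph{Inner loop.} Let $\mathcal B$ be a block of index $i$ and put $\theta_i=\min\{1/2,4^i/T\}$. The routine $\Replay(\mathcal B,\lambda,c,q,a,r)$ starts from $y=c$ and repeats the update
\begin{align}\label{eq:update}
y\leftarrow y-\frac{\theta_i}{\lambda}\big[h(y,\xi)-h(q,\xi)+a+\lambda(y-c)\big]
\end{align}
$\lceil2\theta_i^{-1}\log(16/r)\rceil$ times, each time with a new uniform draw $\xi$ from $\mathcal B$. It returns the last iterate.

\begin{algorithm}[h]
\caption{Replay across scales}\label{alg:main}
\begin{algorithmic}
\STATE Set $q_0=\varnothing$, $a_0=0$ and $c_1=\Replay(\mathcal S_0,\eta,x_0,\varnothing,0,u_1)$.
\FOR{epochs $j=1,\dots,K-1$}
\STATE Set $y_{j,j}=c_j$.
\FOR{scales $\ell=j,\dots,K-1$}
\STATE $y_{j,\ell+1}=\Replay(\mathcal R_{\ell+9j},\Lambda_\ell,y_{j,\ell},\varnothing,0,u_{\ell+1})$.
\ENDFOR
\STATE Take the anchor $q_j=y_{j,K}$.
\STATE Let $a_j-a_{j-1}$ be the mean of $h(q_j,\xi)-h(q_{j-1},\xi)$ over $\lceil1/\theta_j\rceil$ uniform draws from $\mathcal A_j$.
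\STATE $c_{j+1}=\Replay(\mathcal S_j,\lambda_j,c_j,q_j,a_j,u_{j+1})$.
\ENDFOR
\STATE Return $\hat x=c_K$.
\end{algorithmic}
\end{algorithm}

The index $\ell+9j$ encodes the reuse: a block that serves scale $\ell$ in one epoch serves scale $\ell-9$ in the next, if that scale is still needed. Neither $\tc$ nor $\tm$ is an input.

\section{Theoretical results}\label{sec:results}

\subsection{Assumptions and shorthand notation}

\begin{assumption}\label{as:mono}
Each $M(\cdot,\xi)$ is maximal monotone on $\RR^d$, and its resolvents are measurable in $\xi$.
\end{assumption}
\begin{assumption}\label{as:sol}
There are a point $x^*$ and a measurable selection $h^*(\xi)\in M(x^*,\xi)$ such that $\|x^*-x_0\|\le D$, $\EE_\pi h^*=0$ and $\EE_\pi\|h^*\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Correlation time]\label{as:corr}
For every $\phi\in L^2(\pi)$ and $n\ge1$, the variance of $\frac1n\sum_{t=1}^n\phi(\xi_t)$ is at most $\tc\mathrm{Var}_\pi(\phi)/n$.
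\end{assumption}
\begin{assumption}[Uniform mixing time]\label{as:mix}
The transition kernel satisfies $\frac12\pi\le P^{\tm}(\xi,\cdot)\le\frac32\pi$ for all $\xi$.
\end{assumption}

We take $\tc$ and $\tm$ to be positive integers. A reversible chain whose nontrivial spectrum lies in $[-\beta,\beta]$ satisfies Assumption~\ref{as:corr} whenever $\tc\ge(1+\beta)/(1-\beta)$. The letters $C$ and $c$, when used as constants, and the symbols $\lesssim$ and $\asymp$ refer to universal constants. The algorithm is run after dividing points by $D$ and operator values by $\sigma$.

For minimax statements we use the class $\mathcal V(G,D)$ of VIs defined as follows. The set $X$ has diameter at most $D$. The sets $\Ft(x,\xi)$, for $x\in X$, are nonempty and lie in the ball of radius $G$. The operator $M=\Ft+N_X$ satisfies Assumption~\ref{as:mono}. Finally, there is a solution, that is, a point $x^*$ and a selection $g^*(\xi)\in\Ft(x^*,\xi)$ with $-\EE_\pi g^*\in N_X(x^*)$. For any $x_0\in X$, Assumption~\ref{as:sol} then holds with $h^*=g^*-\EE_\pi g^*$ and $\sigma=G$. Accuracy is measured by the usual gap function
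\[
\Gap(x)=\sup_{x'\in X}\ip{F(x')}{x-x'}.
\]
In the set-valued case, the supremum also runs over the means $F(x')$ of measurable selections. We write $\Pi_X$ for Euclidean projection onto $X$.

\subsection{Convergence guarantees}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:mono}--\ref{as:mix} hold and $B\ge\max\{\tc T,\,24K\tm\}$. Then the output $\hat x$ of Algorithm~\ref{alg:main} determines maps $\xi\mapsto\hat x(\xi)$ and $\xi\mapsto\hat h(\xi)\in M(\hat x(\xi),\xi)$ with
\begin{align}\label{eq:main}
\EE\|\EE_\pi\hat h(\xi)\|^2\le9\eta^2\sigma^2,\qquad\EE\,\EE_\pi\|\hat x(\xi)-\hat x\|^2\le9\eta^2D^2,
\end{align}
where $\eta\le C\,T^{-1/2+(8/9)^{K-1}}$. For a problem in $\mathcal V(G,D)$,
\begin{align}\label{eq:gap}
\EE\,\Gap(\Pi_X\hat x)\le8\eta GD .
\end{align}
The same bound holds for the duality gap of a $G$-Lipschitz convex--concave game.

For $K=K_T:=1+\lceil\log_\alpha\log_2T\rceil$, we have $\eta\le C/\sqrt T$, and the algorithm evaluates at most $CT$ single-sample resolvents.
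\end{theorem}

The proof is in Section~\ref{sec:pf-upper}. In words, Eq.~\eqref{eq:main} says that $\hat x$ becomes an exact solution if each sample operator is translated slightly and a small constant is subtracted from it. With $K=K_T$, the algorithm reaches the accuracy of $T$ independent samples from a buffer that need only span $O(\log\log T)$ mixing times.

The next result shows that a chain of proximal steps cannot do this, whatever its weights.

\begin{proposition}\label{prop:plain}
Fix $n,k\ge1$ and weights $\omega_1,\dots,\omega_k>0$. Let $\widehat F_1,\dots,\widehat F_k$ be the averages of $\Ft$ over $k$ independent stationary trajectories of length $n$. Starting from $x_0=0$, let $x_j$ solve $\widehat F_j(x)+\omega_j(x-x_{j-1})=0$. There is an unconstrained bilinear problem with $1$-Lipschitz samples, $D=1$, $\sigma=2$ and $\tc=20$ on which, with probability at least $1/2$,
\[
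\|F(x_k)\|\ge\frac{1}{4\sqrt k}\,n^{-\frac12+\frac1{2k+2}}.
\]
\end{proposition}

See Section~\ref{sec:pf-plain} for the proof. A residual of order $n^{-1/2}$ thus requires $k\gtrsim\log n/\log\log n$ blocks under this scheme. Its loss in the exponent decays like $1/k$, whereas the loss in Theorem~\ref{thm:upper} decays geometrically.

\subsection{A matching lower bound}

We allow an estimator to be any randomized function of the trajectory and of the entire maps $\Ft(\cdot,\xi_t)$, $t\le B$, with values in $X$. Its memory and computation are unlimited.

\begin{theorem}\label{thm:lower}
Let $\tm\ge\tc\ge40$ and $B\ge\tc$, and put $k=1+\lfloor800B/\tm\rfloor$. For every estimator $\hat x$, there are a bilinear problem in $\mathcal V(G,D)$ and a finite reversible chain satisfying Assumptions~\ref{as:corr} and~\ref{as:mix} such that, with probability at least $0.45$,
\[
\Gap(\hat x)\ge c\,GD\,(\tc/B)^{(1-2^{-k})/2}.
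\]
\end{theorem}

We prove this in Section~\ref{sec:pf-lower}. Let $B^*(\epsilon)$ be the least $B$ for which some estimator achieves $\Gap(\hat x)\le\epsilon GD$ with probability at least $3/4$, on all of $\mathcal V(G,D)$ in every dimension and for all chains satisfying Assumptions~\ref{as:corr} and~\ref{as:mix}.

\begin{corollary}\label{cor:opt}
For $\tm\ge\tc\ge40$ and $\epsilon\le c$,
\begin{align}\label{eq:opt}
B^*(\epsilon)\asymp\min_{k\ge1}\Big\{(k-1)\,\tm+\tc\,\epsilon^{-2/(1-2^{-k})}\Big\}.
\end{align}
\end{corollary}

Three cases illustrate the formula.
\begin{itemize}
\item If $\tm\log\log(1/\epsilon)\lesssim\tc/\epsilon^2$, then $B^*\asymp\tc/\epsilon^2$. Solving the VI costs as much as estimating one mean.
\item If $\tm\asymp\tc/\epsilon^2$, then $B^*\asymp\tm\log\log(1/\epsilon)$. The iterated logarithm is therefore necessary.
\item If $\tm\gtrsim\tc/\epsilon^4$, then $B^*\asymp\tc/\epsilon^4$. The problem can be solved without waiting for the chain to mix.
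\end{itemize}
Since the lower bound uses bilinear problems, general nonsmooth monotone VIs need no more data than bilinear games.

\paragraph{Mixing in total variation.} Suppose that only the total variation mixing time $t_{\mathrm{mix}}$, at threshold $1/4$, is bounded. By the standard blocking argument \cite{yu}, the joint law of our blocks is within $12K\cdot2^{-\lfloor g/t_{\mathrm{mix}}\rfloor}$ of the law of independent blocks, to which the proof of Theorem~\ref{thm:upper} applies. Hence $\Gap(\Pi_X\hat x)\le C\eta GD$ with probability $3/4$ once $B\ge\max\{\tc T,\,Ct_{\mathrm{mix}}K\log K\}$. Theorem~\ref{thm:lower} applies unchanged, since $t_{\mathrm{mix}}\le\tm$. Only $k\lesssim\log\log(1/\epsilon)$ matters in~\eqref{eq:opt}, so that formula holds for $t_{\mathrm{mix}}$ up to a factor $\log\log\log(1/\epsilon)$ in its first term.

\subsection{Unknown time scales}

The best choice of $T$ is about $B/\tc$. It can be selected from the data.

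\begin{corollary}\label{cor:adapt}
There is an estimator that uses neither $\tc$ nor $\tm$ and has the following property. On $\mathcal V(G,D)$, under Assumptions~\ref{as:corr} and~\ref{as:mix} and for $B\ge\max\{16,C\tm\log\log B\}$, its gap is at most $CGD\sqrt{\tc\log\log B/B}$ with probability at least $3/4$.
\end{corollary}

\section{Consequences for specific examples}\label{sec:conseq}

Games are covered directly by Theorem~\ref{thm:upper}. For the other two examples, we bound the distance to the solution.

\begin{corollary}\label{cor:strong}
In the setting of Theorem~\ref{thm:upper} with $K=K_T$, let $M=\Ft$ be $L$-Lipschitz on $\RR^d$, and suppose that $\ip{F(x)}{x-x^*}\ge\mu\|x-x^*\|^2$ for all $x$. Then
\[
\EE\|\hat x-x^*\|^2\le C\,\frac{\sigma^2+L^2D^2}{\mu^2T}.
\]
\end{corollary}

For a generalized linear model, suppose that $\|a\|\le D_a$, $\EE aa^\top\succeq\kappa I$, $\EE v^2=\sigma_v^2$, and that the slopes of $f$ lie in $[\mu_f,L_f]$. The corollary applies with $L=L_fD_a^2$, $\sigma=D_a\sigma_v$ and $\mu=\mu_f\kappa$.

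For policy evaluation with the operator~\eqref{eq:TD}, suppose that $\|\psi\|\le D_\psi$, $|R|\le\bar R$ and $x_0=0$. The corollary applies with $L=3D_\psi^2$, $\sigma=3D_\psi^2D+D_\psi\bar R$ and $\mu=(1-\gamma)\lambda_{\min}(\EE\psi\psi^\top)$.

In both cases the required buffer is $O(\tc T+\tm\log\log T)$, with no condition number multiplying $\tm$. The corresponding guarantees for MER \cite[Corollaries~1 and~3]{mer} need order $T$ of that paper's effective mixing times to reach error $\widetilde O(1/T)$. For policy evaluation, their noise constant has the same order as our $\sigma^2+L^2D^2$. For generalized linear models, their dependence on $D$ is better than ours.

\section{Proofs}\label{sec:proofs}

For the upper bounds we take $\sigma=D=1$, and $G=1$ when it appears. We write $\nm Z=(\EE\|Z\|^2)^{1/2}$, where the expectation covers the data and the random draws. Put
\[
\delta_i=13\cdot2^i/\sqrt T=2^{i-1}u\eta .
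\]
Since $\alpha^{\ell-1}\ge\ell/8$, the definitions~\eqref{eq:params} give
\begin{align}\label{eq:small}
u_{\ell+1}/u_\ell=u_\ell^{1/8}\le2^{-20\ell}\quad(\ell\ge1),\qquad u_K\le1/T\le\eta^2 .
\end{align}
A quantity is \emph{free of} a block if it is a function of the other blocks and of the random positions drawn before the current call. It may also depend on $\pi$.

\subsection{Preliminary supporting lemmas}

We have $\|h(x^*,\xi)\|\le\|h^*(\xi)\|$, so $h(x,\cdot)\in L^2(\pi)$ for every $x$. The operator $H$ is monotone and Lipschitz. Let $J_\lambda(c)$ be the unique solution $z$ of $H(z)+\lambda(z-c)=0$. Both $J_\lambda$ and $I-J_\lambda$ are nonexpansive.

\begin{lemma}\label{lem:res}
\emph{(a)} For all $c,c'$, we have $\rho(J_\lambda(c),J_\lambda(c'))\le\sqrt{\lambda/\eta}\,\|c-c'\|$.

\emph{(b)} For any $x,c,f\in\RR^d$, let $z=J_\lambda(c-f/\lambda)$ and $W=\|H(x)+f\|+\lambda\|c-x\|$. Then
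\[
\|H(z)+f\|=\lambda\|c-z\|\le W,\qquad\rho(z,x)\le W/\sqrt{\lambda\eta}.
\]

\emph{(c)} The point $p_1=J_\eta(x_0)$ satisfies $\|p_1-x_0\|^2+\rho(p_1,\varnothing)^2\le2$.
\end{lemma}

\begin{proof}
The map $H\circ J_\lambda=\lambda(I-J_\lambda)$ is $\lambda$-Lipschitz. Averaging~\eqref{eq:yosida} over $\pi$ therefore gives $\eta\rho(J_\lambda(c),J_\lambda(c'))^2\le\lambda\|c-c'\|^2$, which is (a).

For (b), note that $x=J_\lambda(x+H(x)/\lambda)$. This center is within $W/\lambda$ of $c-f/\lambda$, so (a) gives the bound on $\rho$. Next let $z_0=J_\lambda(x-f/\lambda)$, so that $H(z_0)+f=\lambda(x-z_0)$. Monotonicity gives $\lambda\|x-z_0\|^2\le\ip{H(x)+f}{x-z_0}$, and hence $\|H(z_0)+f\|\le\|H(x)+f\|$. Finally, $\|H(z)-H(z_0)\|\le\lambda\|c-x\|$.

For (c), write $h_1=h(p_1,\cdot)$. Monotonicity of $M$ gives $\EE_\pi\ip{h_1-h^*}{p_1-\eta h_1-x^*}\ge0$. Substituting $\EE_\pi h_1=\eta(x_0-p_1)$ and $\EE_\pi h^*=0$, we obtain
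\[
\|p_1-x_0\|^2+\EE_\pi\|h_1\|^2\le\ip{p_1-x_0}{x^*-x_0}+\EE_\pi\ip{h_1}{h^*}.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:block}
Let $\mathcal B$ have index $i$. Let $\phi$ be a random $\RR^d$-valued function of $\xi$ that is free of $\mathcal B$ and satisfies $\EE_\pi\phi=0$. Put $v^2=\EE\,\EE_\pi\|\phi\|^2$. Then
\[
\EE\Big\|\frac1{|\mathcal B|}\sum_{t\in\mathcal B}\phi(\xi_t)\Big\|^2\le\frac{72\cdot4^i}{T}v^2,\qquad
\EE\,\frac1{|\mathcal B|}\sum_{t\in\mathcal B}\|\phi(\xi_t)\|^2\le9v^2 .
\]
The mean of $\phi$ over $\lceil1/\theta_i\rceil$ uniform draws from $\mathcal B$ has $L^2$ norm at most $\delta_iv$.
\end{lemma}

\begin{proof}
Since $g\ge\tm$, the density of $P^g(\xi,\cdot)$ with respect to $\pi$ lies in $[\frac12,\frac32]$. Relative to independent stationary blocks, the joint density of our blocks is a product of such densities, one for each gap. At most two factors involve $\mathcal B$. Its conditional law given all the other blocks is thus at most $(3/2)^2/(1/2)^2=9$ times its stationary law. The two displayed bounds follow from Assumption~\ref{as:corr}, applied to each coordinate, and from $\tc/|\mathcal B|\le8\cdot4^i/T$. The uniform draws add at most $9\theta_iv^2$ to the second moment.
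\end{proof}

\begin{lemma}\label{lem:replay}
Let $\mathcal B$ have index $i$, and suppose $\theta_i\le\eta\lambda/2$. Let $y$ and $\bar y$ be the outputs of $\Replay(\mathcal B,\lambda,c,q,a,r)$ and $\Replay(\mathcal B,\lambda,\bar c,\bar q,\bar a,r)$ with the same draws, where $r\le1$. Put $f=a-H(q)$ and $\bar f=\bar a-H(\bar q)$.
\begin{enumerate}
\item[(a)] If $q=\bar q=\varnothing$ and $a=\bar a=0$, then $\|y-\bar y\|\le\|c-\bar c\|$ for every realization.
\item[(b)] If all inputs are free of $\mathcal B$, then
$\nm{y-\bar y}\le2\nm{c-\bar c}+\big(\nm{f-\bar f}+\delta_i\nm{\rho(q,\bar q)}\big)/\lambda$.
\item[(c)] If $c,q,a$ are free of $\mathcal B$ and $z=J_\lambda(c-f/\lambda)$, then
$\nm{y-z}\le\frac r{16}\nm{c-z}+\delta_i\nm{\rho(q,z)}/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
We allow the two runs arbitrary starting points, with difference $\Delta_0$. Write $\theta=\theta_i\le1/2$ and $s=\theta/\lambda\le\eta/2$. Let
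\[
\phi(\xi)=h(q,\xi)-h(\bar q,\xi)-H(q)+H(\bar q),
\]
let $\bar\phi$ be its average over $\mathcal B$, and set $b=c-\bar c-(f-\bar f)/\lambda+\bar\phi/\lambda$. Suppose the current iterates differ by $\Delta$, and their values of $h(\cdot,\xi)$ differ by $w$. The next difference is
\[
\Delta^+=(1-\theta)\Delta-sw+\theta b+sm,\qquad m=\phi(\xi)-\bar\phi .
\]
By~\eqref{eq:yosida} and the bounds on $s$ and $\theta$,
\begin{align}\label{eq:contract}
\|(1-\theta)\Delta-sw\|^2\le(1-\theta)^2\|\Delta\|^2-(1-\theta)s^2\|w\|^2 .
\end{align}
In case (a) we have $\phi=0$, so $\|\Delta^+\|\le(1-\theta)\|\Delta\|+\theta\|c-\bar c\|$. This proves (a).

In general, Eq.~\eqref{eq:contract} and convexity of the squared norm give
\[
\|(1-\theta)\Delta-sw+\theta b\|^2\le(1-\theta)\|\Delta\|^2-s^2\|w\|^2+\theta\|b\|^2 .
\]
Let $\EE'$ denote expectation over the current draw. Since $\EE'm=0$, the cross term with $sm$ equals $-2s^2\EE'\ip wm$, which is at most $s^2\EE'(\|w\|^2+\|m\|^2)$. Therefore
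\[
\EE'\|\Delta^+\|^2\le(1-\theta)\|\Delta\|^2+\theta\|b\|^2+2s^2\EE'\|m\|^2 .
\]
On iterating, the final difference has $L^2$ norm at most $\frac r{16}\nm{\Delta_0}+\nm b+\sqrt{2\theta}\,\nm m/\lambda$. By Lemma~\ref{lem:block} and $\sqrt{72}+\sqrt{18}<13$, this is at most
\[
\tfrac r{16}\nm{\Delta_0}+\nm{c-\bar c}+\big(\nm{f-\bar f}+\delta_i\nm{\rho(q,\bar q)}\big)/\lambda .
\]
Taking $\Delta_0=c-\bar c$ proves (b). For (c), start the second run at $z$, with $\bar c=c$, $\bar q=z$ and $\bar a=H(z)+f$. That run never moves, and $\bar f=f$.
\end{proof}

Every call in Algorithm~\ref{alg:main} satisfies $\theta_i\le\eta\lambda/2$. This follows from $\theta_i\le4^iu^2\eta^2$ and~\eqref{eq:small}, because a call with weight $\lambda_\ell$ or $\Lambda_\ell$ uses an index $i\le10\ell$.

\begin{lemma}\label{lem:gap}
On $\mathcal V(1,1)$, every $x\in\RR^d$ satisfies $\Gap(\Pi_Xx)\le(1+\eta)\|H(x)\|+\eta/4$. In a $1$-Lipschitz game, the duality gap of $\Pi_Xx$ is at most $(1+\sqrt2\eta)\|H(x)\|+\eta/2$.
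\end{lemma}

\begin{proof}
The point $x(\xi)=x-\eta h(x,\xi)$ lies in $X$, and so does its mean. Put $v^2=\EE_\pi\|h(x,\xi)-H(x)\|^2$. For $x'\in X$,
\[
\EE_\pi\ip{h(x,\xi)}{x(\xi)-x'}=\ip{H(x)}{\EE_\pi x(\xi)-x'}-\eta v^2\le\|H(x)\|-\eta v^2 .
\]
By monotonicity, the left side bounds $\EE_\pi\ip{g'(\xi)}{x(\xi)-x'}$ for every selection $g'(\xi)\in\Ft(x',\xi)$. In a game, convexity and concavity show that it also bounds $\EE_\pi[\varphi(w(\xi),z',\xi)-\varphi(w',z(\xi),\xi)]$.

Now $\|x(\xi)-\Pi_Xx\|\le\eta\|h(x,\xi)\|$. Replacing $x(\xi)$ by $\Pi_Xx$ in these two expressions thus costs at most $\eta(\|H(x)\|+v)$ and $\sqrt2\eta(\|H(x)\|+v)$, respectively. Maximizing over $v$ gives the claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf-upper}

We compare the iterates with exact proximal points. With $p_1$ as in Lemma~\ref{lem:res}, define
\[
f_j=a_j-H(q_j),\qquad p_{j+1}=J_{\lambda_j}(c_j-f_j/\lambda_j),\qquad z_{j,j}=p_j,\qquad z_{j,\ell+1}=J_{\Lambda_\ell}(y_{j,\ell}).
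\]
Note that $f_0=0$, and set $u_0=1$. We prove by induction that, at the start of epoch $j$ (and at termination, for $j=K$),
\begin{equation}\label{eq:outer}
\begin{aligned}
\nm{c_j-p_j}&\le u_j,&\qquad\nm{H(p_j)+f_{j-1}}&\le(2-2^{-j})\eta,\\
\nm{\rho(p_j,q_{j-1})}&\le5u_{j-1}^{3/8},&\nm{\rho(p_j,\varnothing)}&\le2-2^{-j},
\end{aligned}
\end{equation}
and that during epoch $j$,
\begin{align}
\nm{\rho(q_j,z_{j,\ell})}&\le3u_\ell^{3/8}\qquad(j\le\ell\le K),\label{eq:anchor}\\
\nm{f_j-f_{j-1}}&\le2^{-j-2}\eta.\label{eq:drift}
\end{align}
The following proposition, proved in Section~\ref{sec:pf-shadow}, is what permits a block to be reused.

\begin{proposition}\label{prop:shadow}
Let $j\le\ell\le K-1$, and suppose that~\eqref{eq:anchor} holds in all epochs before $j$. Then there is a random vector $\bar y$, free of $\mathcal R_{\ell+9j}$, with $\nm{y_{j,\ell}-\bar y}\le u_{\ell+1}/4$.
\end{proposition}

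For $j=1$, Lemma~\ref{lem:res}(c) gives the last three bounds in~\eqref{eq:outer}. Lemma~\ref{lem:replay}(c) gives $\nm{c_1-p_1}\le\sqrt2(u/16+u/2)\le u_1$. Now assume~\eqref{eq:outer} for some $j<K$, together with~\eqref{eq:anchor} and~\eqref{eq:drift} for the earlier epochs.

\subsubsection{Constructing the anchor}

We show by induction on $\ell=j,\dots,K$ that
\begin{align}\label{eq:inner}
\nm{y_{j,\ell}-z_{j,\ell}}\le u_\ell,\qquad\nm{H(z_{j,\ell})}\le\eta u_\ell^{-1/4}.
\end{align}
For $\ell=j$ this follows from~\eqref{eq:outer}, because $\nm{f_{j-1}}\le\eta$ and so $\nm{H(p_j)}\le3\eta$.

Suppose that~\eqref{eq:inner} holds for some $\ell<K$. Apply Lemma~\ref{lem:res}(b) with $x=z_{j,\ell}$, $c=y_{j,\ell}$, $f=0$ and weight $\Lambda_\ell$. Here $\nm W\le2\eta u_\ell^{-1/4}\le\eta u_{\ell+1}^{-1/4}$. This gives the second bound in~\eqref{eq:inner} at $\ell+1$, as well as
\begin{align}\label{eq:onestep}
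\nm{y_{j,\ell}-z_{j,\ell+1}}\le2u_\ell,\qquad\nm{\rho(z_{j,\ell+1},z_{j,\ell})}\le2u_\ell^{3/8}.
\end{align}
Take $\bar y$ from Proposition~\ref{prop:shadow} and put $\bar z=J_{\Lambda_\ell}(\bar y)$. By~\eqref{eq:outer}, \eqref{eq:onestep} and Lemma~\ref{lem:res}(a),
\[
\nm{\bar y-\bar z}\le3u_\ell\le1,\qquad
\nm{\rho(\bar z,\varnothing)}\le2+\sum_{m=j}^{\ell}2u_m^{3/8}+u_\ell^{-5/8}u_{\ell+1}\le3 .
\]
Replacing the center $y_{j,\ell}$ by $\bar y$ moves the output of $\Replay$ by at most $\|y_{j,\ell}-\bar y\|$, by Lemma~\ref{lem:replay}(a). The same is true of the exact proximal point. Lemma~\ref{lem:replay}(c) applies at the center $\bar y$, so
\[
\nm{y_{j,\ell+1}-z_{j,\ell+1}}\le\frac{u_{\ell+1}}2+\frac{u_{\ell+1}}{16}+\frac{3\delta_{\ell+9j}}{\Lambda_\ell}
\le\frac{9}{16}u_{\ell+1}+3\cdot2^{10\ell}u_\ell^{5/4}\le u_{\ell+1}.
\]
This proves~\eqref{eq:inner}.

Since $h$ is $1/\eta$-Lipschitz, we also have $\nm{\rho(q_j,z_{j,K})}\le u_K/\eta\le u_K^{1/2}$. Adding the bounds~\eqref{eq:onestep} from scale $\ell$ onward and using~\eqref{eq:small} yields~\eqref{eq:anchor}.

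\subsubsection{The anchored step}

The increment $f_j-f_{j-1}$ is the mean of a centered function over draws from $\mathcal A_j$, and both $q_j$ and $q_{j-1}$ are free of that block. Lemma~\ref{lem:block} gives
\[
\nm{f_j-f_{j-1}}\le\delta_j\nm{\rho(q_j,q_{j-1})}\le8\delta_ju_{j-1}^{3/8}\le2^{j+2}u_j^{1/8}\eta\le2^{-j-2}\eta ,
\]
where we used $u\,u_{j-1}^{3/8}\le u_j^{1/8}$. This is~\eqref{eq:drift}.

Next apply Lemma~\ref{lem:res}(b) with $x=p_j$, $c=c_j$, $f=f_j$ and weight $\lambda_j$. Now
\[
\nm W\le(2-2^{-j})\eta+2^{-j-2}\eta+\eta u_j^{1/8}\le(2-2^{-j-1})\eta .
\]
This bounds $\nm{H(p_{j+1})+f_j}$ as required, and it gives $\nm{c_j-p_{j+1}}\le2$. It also gives $\nm{\rho(p_{j+1},p_j)}\le2u_j^{7/16}\le2u_j^{3/8}$. Together with~\eqref{eq:anchor} at $\ell=j$, this implies both bounds on $\rho$ in~\eqref{eq:outer} at $j+1$.

Finally, $c_j$, $q_j$ and $a_j$ are free of $\mathcal S_j$. By Lemma~\ref{lem:replay}(c),
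\[
\nm{c_{j+1}-p_{j+1}}\le\frac{u_{j+1}}8+\frac{5\delta_ju_j^{3/8}}{\lambda_j}\le\frac{u_{j+1}}8+5\cdot2^ju_j^{5/4}\le u_{j+1}.
\]
The induction is complete.

\subsubsection{Combining the bounds}

At $j=K$ we obtain
\[
\nm{H(\hat x)}\le2\eta+\frac\eta4+\frac{u_K}\eta\le3\eta,\qquad\nm{\rho(\hat x,\varnothing)}\le2+\frac{u_K}\eta\le3 ,
\]
using $u_K\le1/T\le\eta^2/4$. Taking $\hat h(\xi)=h(\hat x,\xi)$ and $\hat x(\xi)=\hat x-\eta\hat h(\xi)$ proves~\eqref{eq:main}. The gap bounds follow from Lemma~\ref{lem:gap} when $\eta\le1$, and they are trivial otherwise. The bound on $\eta$ is immediate from~\eqref{eq:params}.

If $K=K_T$, then $T^{-\alpha^{1-K}}\ge1/2$, so $u=\bar u$ and $\eta\le C/\sqrt T$. A call with index $i$ and tolerance $u_{\ell+1}$ then takes $O((1+4^{-i}T)\alpha^\ell)$ iterations. Summing over all calls, and including the draws from the blocks $\mathcal A_j$, gives $O(T+K^2\alpha^K)=O(T)$ evaluations. \qed

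\subsection{Proof of Proposition~\ref{prop:shadow}}\label{sec:pf-shadow}

For $i\le j$, put $m_i=\ell+9(j-i)$ and $t_i=u_{m_i+1}$. Thus $m_i$ is the scale at which epoch $i$ would read $\mathcal R_{\ell+9j}$. Since $t_i=t_{i+1}^{\alpha^9}$ and $\frac38\alpha^9>1$, we have
\begin{align}\label{eq:t}
t_i^{3/8}\le t_{i+1},\qquad t_i\le t_{i+1}/4,\qquad t_j=u_{\ell+1}.
\end{align}

We define an auxiliary run, whose variables carry bars. It uses the same data and the same random positions as the actual run, with one change. In each epoch $i<j$ with $m_i\le K-1$, it stops the descent on reaching $\bar y_{i,m_i}$ and takes the exact point
\[
\bar q_i=J_{\Lambda_{m_i}}(\bar y_{i,m_i})
\]
as its anchor. In epoch $j$, it stops at $\bar y:=\bar y_{j,\ell}$. Among the blocks $\mathcal R$, this run reads only those with index below $\ell+9j$. Hence $\bar y$ is free of $\mathcal R_{\ell+9j}$.

Let $D_i=\nm{c_i-\bar c_i}$ and $E_i=\nm{\rho(q_i,\bar q_i)}$, so that $D_1=E_0=0$. We claim that $D_i\le t_i/4$ for $i\le j$ and $E_i\le4t_{i+1}$ for $i<j$. Assume the first bound for some $i<j$, and the second for all smaller indices.

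If $m_i\ge K$, the two runs coincide through epoch $i$, so $E_i=0$. Otherwise, Lemma~\ref{lem:replay}(a) gives $\nm{y_{i,m_i}-\bar y_{i,m_i}}\le D_i$. We compare both anchors with $z_{i,m_i+1}$, using~\eqref{eq:anchor} for the actual one and Lemma~\ref{lem:res}(a) for the auxiliary one:
\[
E_i\le3t_i^{3/8}+u_{m_i}^{-5/8}D_i\le4t_i^{3/8}\le4t_{i+1}.
\]

For each $s\le i$, the four points $q_s,\bar q_s,q_{s-1},\bar q_{s-1}$ are free of $\mathcal A_s$. Lemma~\ref{lem:block} and~\eqref{eq:t} therefore give
\[
\nm{f_i-\bar f_i}\le\sum_{s=1}^i\delta_s(E_s+E_{s-1})\le16\,\delta_it_{i+1}.
\]
In both runs, the inputs of the call on $\mathcal S_i$ are free of $\mathcal S_i$. By Lemma~\ref{lem:replay}(b),
\[
D_{i+1}\le2D_i+\frac{20\,\delta_it_{i+1}}{\lambda_i}\le\frac{t_{i+1}}8+20\cdot2^iu_i^{7/8}\,t_{i+1}\le\frac{t_{i+1}}4 .
\]
This proves the claim. One more use of Lemma~\ref{lem:replay}(a) gives $\nm{y_{j,\ell}-\bar y}\le D_j\le u_{\ell+1}/4$. \qed

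\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}

By rescaling, it suffices to construct problems in which $G$ and $D$ are universal constants. Put
\[
b=B/\tc\ge1,\qquad m=\tm/\tc,\qquad n=201b .
\]
Since $k>800b/m$, we have $n\le km/3$.

\subsubsection{The case $m<\max\{k,6\}$}

Here $b\le2k^2$, so $b^{2^{-k}}\le2$. It is enough to prove a lower bound of order $b^{-1/2}$, for which we use a standard two-point argument.

Let $X=[-1,1]$ and $\Ft(x,\xi)=\xi\in\{-1,1\}$. Let $\pi$ have mean $\pm\vartheta$, where $\vartheta=1/(40\sqrt b)$. At each step the chain redraws its state from $\pi$ with probability $3/\tc$, and otherwise stays put. Assumptions~\ref{as:corr} and~\ref{as:mix} hold. The expected number of independent draws is at most $4b$. The Kullback--Leibler divergence between the two laws of the data is thus at most $12b\vartheta^2$, and their total variation distance is below $0.1$. Since $\Gap(x)=\vartheta(1\pm x)$, one of the two signs yields a gap of at least $\vartheta$ with probability at least $0.45$.

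From now on we assume $m\ge\max\{k,6\}$.

\subsubsection{The chain}

For every integer $s\ge1$, there is an $8$-regular multigraph on a set $V$ of $s^2$ vertices whose random walk matrix $P_0$ has all nontrivial eigenvalues in $[-0.9,0.9]$ \cite[Theorem~8.2]{hlw}. Take $s=\lfloor e^m/2\rfloor$ and
\[
P=(1-20/\tc)I+(20/\tc)P_0 .
\]
The stationary law is uniform, and the nontrivial eigenvalues of $P$ lie in $[0,1-2/\tc]$. This gives Assumption~\ref{as:corr}. It also gives Assumption~\ref{as:mix}, since $|P^{\tm}(\xi,\xi')/\pi(\xi')-1|\le s^2e^{-2m}\le1/4$.

Call two vertices \emph{far} if their distance exceeds $\lfloor m/4\rfloor$. A ball of that radius has at most $9^{m/4}$ vertices. From $m\ge\max\{k,6\}$ we get
\begin{align}\label{eq:graph}
k\,9^{m/4}\le|V|/2,\qquad s\ge12m\ge12\sqrt n .
\end{align}
By Markov's inequality, with probability at least $0.9$ the trajectory makes at most $200b$ moves. Fix such a trajectory, and let $S$ be the set of vertices it visits. Then $|S|\le n$. Its successive positions split into at most $k$ groups, each of at most $\lfloor m/4\rfloor+1$ consecutive positions. Hence $S$ contains no $k+1$ pairwise far vertices.

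\subsubsection{The game}

Index an orthonormal basis $(e_\omega)$ by the tuples $\omega\in V^j$ with $0\le j\le k+1$, including the empty tuple $\emptyset$. Write $\omega\xi$ for concatenation. Write $w^{(j)}$ for the part of a vector $w$ indexed by tuples of length $j$. For $|\omega|=j\le k$ and $\xi\in V$, set
\[
a_j=\tfrac13\,n^{-(1-2^{j-k})/2},\qquad v_{\omega,\xi}=a_je_\omega+e_{\omega\xi}.
\]
Let $Q_\xi$ be the matrix with one row for each $\omega$ with $1\le|\omega|\le k$. That row is $v_{\omega,\xi}^\top$ if $\xi$ is far from every entry of $\omega$, and is zero otherwise. Then $\|Q_\xi\|\le2$.

For an orthogonal matrix $U$, consider the bilinear game on two unit balls with payoff
\[
\varphi_U(x,z,\xi)=-\ip{v_{\emptyset,\xi}}{U^\top x}+\ip z{Q_\xi U^\top x},
\]
in which $x$ minimizes. Put $\bar v=\EE_\pi v_{\emptyset,\xi}$ and $\bar Q=\EE_\pi Q_\xi$, and define the convex function
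\[
\Psi(w)=-\ip{\bar v}w+\|\bar Qw\|.
\]
In a bilinear game the gap equals the duality gap. Since $\bar Qe_\emptyset=0$ and $\ip{\bar v}{e_\emptyset}=a_0$,
\begin{align}\label{eq:gaplow}
\Gap(x,z)\ge\Psi(U^\top x)+a_0 .
\end{align}

\subsubsection{An unobserved direction}

Define a vector $y$ as follows. If $\omega$ consists of $j$ pairwise far elements of $S$, let $y_\omega=\prod_{i<j}(-a_i)$. Otherwise let $y_\omega=0$. In particular, $y_\emptyset=1$ and $y^{(k+1)}=0$.

Suppose $\xi\in S$ is far from every entry of $\omega$. Then $\omega\xi$ consists of pairwise far elements of $S$ exactly when $\omega$ does. In either case $\ip{v_{\omega,\xi}}y=0$. Therefore
\begin{align}\label{eq:hidden}
Q_\xi y=0\quad\text{and}\quad\ip{v_{\emptyset,\xi}}y=0\qquad\text{for every }\xi\in S.
\end{align}

We claim that
\begin{align}\label{eq:bad}
\Psi(w)\ge-a_0/2\qquad\text{whenever }\|w\|\le1\text{ and }\ip wy=0 .
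\end{align}
To see this, let $N^2=\sum_{j=1}^ka_j^2\|w^{(j)}\|^2$. By~\eqref{eq:graph}, each row of $Q_\xi$ is nonzero for at least half of all $\xi$. By the Cauchy--Schwarz inequality, the terms $e_{\omega\xi}$ contribute norm at most $1/s$ to $\bar Qw$, and at most $1/s$ to $\ip{\bar v}w$. Hence
\[
\Psi(w)\ge-a_0|w_\emptyset|+N/2-2/s .
\]
At most $n^j$ entries of $y^{(j)}$ are nonzero. Since $\sqrt n\,a_i=\frac13n^{2^{i-k}/2}$ and $1+\sum_{i<j}2^i=2^j$,
\[
a_0\|y^{(j)}\|\le a_0\prod_{i<j}(\sqrt n\,a_i)=3^{-j}a_j .
\]
The condition $\ip wy=0$ now gives
\[
a_0|w_\emptyset|\le\sum_{j=1}^k3^{-j}a_j\|w^{(j)}\|\le N/2 .
\]
Finally, $2/s\le1/(6\sqrt n)\le a_0/2$. This proves~\eqref{eq:bad}.

\subsubsection{Combining the bounds}

Draw $U$ from Haar measure, independently of the trajectory. Let $O=I-2yy^\top/\|y\|^2$. By~\eqref{eq:hidden}, the games $\varphi_U$ and $\varphi_{UO}$ have identical sample operators at every visited state. The estimator, with its randomness fixed, thus returns the same pair $(\hat x,\hat z)$ on both.

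Given the trajectory, $UO$ is also Haar distributed. Hence $w=U^\top\hat x$ and $Ow$ have the same conditional law. Their midpoint is orthogonal to $y$. By~\eqref{eq:bad} and convexity, at least one of $\Psi(w)$ and $\Psi(Ow)$ is at least $-a_0/2$. By~\eqref{eq:gaplow}, the gap is at least $a_0/2$ with conditional probability at least $1/2$, and so with probability at least $0.45$. Some fixed $U$ does at least as badly as this average. Since $a_0\ge c\,b^{-(1-2^{-k})/2}$, the theorem follows. \qed

\subsection{Proof of Proposition~\ref{prop:plain}}\label{sec:pf-plain}

We identify $\RR^2$ with $\mathbb C$, so that multiplication by $\mathrm i$ is skew-symmetric. Put $\zeta=n^{-k/(2k+2)}$ and $\mu_j=\min\{1,\omega_{j+1},\dots,\omega_k\}$ for $0\le j\le k$. For $a=\mu_j/\sqrt k$,
\begin{align}\label{eq:rotation}
\prod_{l>j}\Big|\frac{\omega_l}{\omega_l+\mathrm ia}\Big|\ge(1+1/k)^{-k/2}\ge e^{-1/2}.
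\end{align}
If $\mu_0\ge\zeta$, take the deterministic operator $\Ft(x)=\mathrm ia(x-1)$ with $a=\mu_0/\sqrt k$. Then~\eqref{eq:rotation} gives $\|F(x_k)\|\ge e^{-1/2}a$, which suffices.

Otherwise, since $\mu_k=1$, some $j\ge1$ has $\mu_j/\mu_{j-1}>\zeta^{-1/k}\ge1$. It follows that $\omega_j=\mu_{j-1}$ and $\mu_j/(\omega_j\sqrt n)\ge\zeta$. Take $a=\mu_j/\sqrt k$ and the walk $P_0$ of Section~\ref{sec:pf-lower}. On $\mathbb C^V$, define
\[
\Ft(x,\xi)_v=\mathrm ia\,\mathbf 1\{\mathrm{dist}(v,\xi)>n\}\,x_v+\mathbf 1\{v=\xi\}.
\]
For large $|V|$, we have $F(x)_v=\mathrm ia\beta_vx_v+1/|V|$ with $\beta_v\ge1/2$, and Assumption~\ref{as:sol} holds with $D=1$ and $\sigma=2$. Moreover, with probability at least $1/2$ the $k$ trajectories are at distance more than $n$ from one another.

On that event, consider the coordinates visited by trajectory $j$. There $x_{j-1}$ vanishes, and $-\omega_jx_j$ is the vector of visit frequencies, whose norm is at least $n^{-1/2}$. Each later step multiplies these coordinates by one factor of~\eqref{eq:rotation}. Hence, for large $|V|$,
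\[
\|F(x_k)\|\ge\frac{a}{2\sqrt e\,\omega_j\sqrt n}-\frac1{\sqrt{|V|}}\ge\frac{\zeta}{4\sqrt k}.
\]
\qed

\subsection{Proof of Corollary~\ref{cor:opt}}

For $k\ge2$, use Theorem~\ref{thm:upper} with $K=6k+7\le19(k-1)$. Since $\alpha^6>2$, the expected gap is at most $CT^{-(1-2^{-k})/2}$ whenever $B\ge\tc T+C(k-1)\tm$.

For $k=1$, set $\eta=T^{-1/4}$ and make the single call $y=\Replay(\mathcal B,\eta,x_0,\varnothing,0,\eta)$, treating the whole buffer as a block of index $0$. For $B\ge\tc T$, Lemma~\ref{lem:block} holds by stationarity, with no mixing condition. Lemmas~\ref{lem:res}(c) and~\ref{lem:replay}(c), with $\delta_0=13/\sqrt T$, give $\nm{y-p_1}\le CT^{-1/4}$. Lemma~\ref{lem:gap} gives $\Gap(\Pi_Xp_1)\le C\eta$. Since $\Gap\circ\Pi_X$ is $1$-Lipschitz, the expected gap of $\Pi_Xy$ is at most $CT^{-1/4}$. Markov's inequality now gives the upper bound in~\eqref{eq:opt}.

Conversely, suppose that a buffer of size $B$ suffices. For small $\epsilon$, Theorem~\ref{thm:lower} rules out $B=\tc$, and hence every smaller size. With $k$ as in that theorem, we then have $B\ge(k-1)\tm/800$ and $B\ge c\,\tc\epsilon^{-2/(1-2^{-k})}$. \qed

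\subsection{Proof of Corollary~\ref{cor:adapt}}

On the first half of the buffer, run Algorithm~\ref{alg:main} with $K=K_T$ for each power of two $T\le B$ whose parameter $\eta_T$ is at most one. Denote the outputs by $x_T$ and the regularized operators by $H_T$. If there is no such $T$, return $x_0$. By Lemma~\ref{lem:gap},
\[
\Gap(\Pi_Xx_T)\le U_T:=2\|H_T(x_T)\|+\eta_T .
\]
We may assume that $B/\tc$ exceeds a large constant, since the claim is otherwise trivial. Then the largest candidate $T\le B/(3\tc)$ has $U_T\le C\sqrt{\tc/B}$ with probability at least $0.9$.

Let $s=2\lceil\log_2(10\log_2B)\rceil+1$. Cut the second half of the buffer into $2s$ intervals of equal length and keep every second one. Estimate each $U_T$ by averaging $h(x_T,\xi)$ over each kept interval. We have $x-\eta h(x,\xi)=\Pi_X(x-\eta g')$ for some $\|g'\|\le1$. Thus $h(x,\xi)$ is within distance one of $(x-\Pi_Xx)/\eta$, and its variance is at most one.

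Given the first half and the earlier kept intervals, each estimate therefore errs by more than $C\sqrt{\tc s/B}$ with probability at most $1/8$. The median of the $s$ estimates does so with probability at most $2^s8^{-s/2}\le1/(10\log_2B)$. Return $\Pi_Xx_T$ for the candidate with the smallest median. A union bound completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:strong}}

Here $\hat h(\xi)=\Ft(\hat x(\xi),\xi)$. Therefore
\[
\mu\|\hat x-x^*\|\le\|F(\hat x)\|\le\|\EE_\pi\hat h(\xi)\|+L\,\EE_\pi\|\hat x(\xi)-\hat x\|,
\]
and the claim follows from~\eqref{eq:main}. \qed

\section{Discussion}\label{sec:disc}

For VIs with monotone sample operators, the correlation time sets the statistical rate, and the chain needs to mix only a doubly logarithmic number of times. Replay makes this possible because data used at a fine scale remain usable at a coarser one.

The results have several limitations. We assume that each sample operator is monotone and that its resolvent can be evaluated, whereas \cite{mer,beznosikov} place monotonicity conditions only on the mean and use forward evaluations. Our universal constants are very large, so Algorithm~\ref{alg:main} establishes the order of the complexity but is not a practical method as stated. The lower bound uses exponentially large dimension, and smaller buffers may suffice in moderate dimension.

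We also leave three questions open. The first is whether the same buffer size can be achieved with $O(1/\epsilon^2)$ forward evaluations. The second is whether the factor $\sqrt{\log\log B}$ in Corollary~\ref{cor:adapt} can be removed. The third is whether a method that never returns to earlier samples can attain~\eqref{eq:opt} for nonsmooth VIs.

\end{document}
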